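\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Sharp Speed Threshold for Constrained Online Convex Optimization with Local Feasibility Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constrained online convex optimization is studied under the information structure of Vaze, where the feasible set of each slot is visible only within distance $r$ of the chosen action. For smooth and strongly convex functions, Vaze bounds the tracking error, the dynamic regret and the constraint violation penalty by a multiple of the path-length of the optimal actions, and leaves open the best dependence of this multiple on $r$. We determine it up to absolute constants. In natural units it is $\kappa_f+\min\{\kappa_g,r^{-2}\}$, where $\kappa_f$ and $\kappa_g$ are the condition numbers of the loss and the constraint. We then let the feasible set move by at most $\epsilon$ per slot, and find a threshold at exactly $\epsilon=r$. For every $\epsilon>r$ the answer is unchanged. For $\epsilon$ below $r$ by any fixed factor, well-conditioned losses and large $\kappa_g$, the optimal multiple for the tracking error is $r^{-1/2}+\epsilon r^{-2}$ up to logarithms. Thus its exponent in $1/r$ rises continuously from $1/2$ to $1$, and then jumps to $2$. The algorithms are deterministic, while the lower bounds hold for randomized algorithms against an oblivious adversary.
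\end{abstract}

\section{Introduction}
In constrained online convex optimization (OCO), an algorithm commits to an action $a_t$ before learning about the loss $f_t$ and the constraint $g_t(x)\le0$ of slot $t$. A natural benchmark is the sequence of constrained minimizers $x_t^\star$, and guarantees are stated in terms of its path-length $V$ \cite{zinkevich}. If the feasible set is fixed and known, and the losses are smooth and strongly convex, projected gradient descent has dynamic regret $O(V)$ \cite{mokhtari}. For unknown time-varying convex constraints, the bounds of \cite{cao,liu} also grow with the horizon.

Vaze \cite{vaze} introduced an information structure under which $O(V)$ is recovered for smooth and strongly convex $f_t,g_t$. Besides $g_t(a_t)$ and the gradients at one point, the algorithm is shown the part of the feasible set within distance $r$ of $a_t$. We call this set the \emph{window} ($r$ is denoted $\textsf{dist}$ in \cite{vaze}). The analysis there bounds the tracking error $\sum_t\|a_t-x_t^\star\|$, and derives the regret and penalty bounds from it. The stated factor in front of $V$ is of order
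\begin{equation}\label{eq:old}
\kappa_f+\kappa_g+\rho/r,
\end{equation}
where $\rho$ is the ratio of the gradient bound to the strong convexity parameter. Whether this is the best scaling in $r$ is left open in \cite{vaze}.

In this paper, we settle this question. We also show that the value of a window depends on how fast the feasible set moves. A set that moves by less than $r$ per slot can be kept in sight, while a slightly faster one can disappear. Accordingly, we let consecutive feasible sets be at Hausdorff distance at most $\epsilon$, where $\epsilon=\infty$ is the model of \cite{vaze}. The losses may change arbitrarily in all cases.

Slowly changing constraints have been considered in \cite{kolev,hamoud}, without a window and with different performance goals. For unconstrained tracking with condition number $\kappa$, \cite{madden} shows that gradient descent has a factor of order $\kappa$, and that $\sqrt\kappa$ is optimal if old functions can be queried again. That acceleration fails when successive gradients need not come from one convex function is shown, for a different function class, in \cite{guille}.

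The work closest to ours in technique is offline. Carmon et al.\ \cite{carmon} show that minimizing one convex function, revealed on balls of radius $r$, takes about $r^{-2/3}$ queries, using the acceleration of Monteiro and Svaiter \cite{ms}. Offline minimization over the intersection of a feasible set with a small ball is studied in \cite{richtarik}. In our problem every window query is an action that is paid for, and the set moves while it is being explored.

Our contributions.
\begin{itemize}
\item In the model of \cite{vaze}, and more generally for every $\epsilon>r$, the optimal dimension-free factor is
$$\Theta\big(\kappa_f+\min\{\kappa_g,\rho^2/r^2\}\big).$$
This holds for the tracking error, and for the regret and penalty taken together. Unlike \eqref{eq:old}, it stays bounded if either $r\to0$ or $\kappa_g\to\infty$.
\item We determine the factor for the tracking error on both sides of $\epsilon=r$. For $\rho=1$, $\kappa_f=O(1)$, $\kappa_g\ge r^{-2}$ and any fixed $c\in(0,1)$, it is as follows, where $\tilde\Theta$ hides powers of $\log(1/r)$.
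\begin{center}
\begin{tabular}{c|c|c|c}
speed & $0\le\epsilon\le r^{3/2}$ & $r^{3/2}\le\epsilon\le cr$ & $\epsilon>r$\\ \hline
optimal factor & $\tilde\Theta(r^{-1/2})$ & $\tilde\Theta(\epsilon r^{-2})$ & $\Theta(r^{-2})$
\end{tabular}
\end{center}
\item The first and last entries, and the jump from $O(r^{-1})$ to $\Theta(r^{-2})$, also hold for the regret and penalty. In the middle range, we prove a matching lower bound only for the tracking error.
\end{itemize}

Notation: Norms are Euclidean, $\cB(x,r)$ is the closed ball of radius $r$ around $x$, and $\Proj(x,S)$ is the point of $S$ nearest to $x$. In the theorems, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. Auxiliary symbols are local to Sections \ref{sec:alg} and \ref{sec:lb}.

\section{System Model}
There are $T$ slots and a known compact convex set $\chi\subset\mathbb R^n$. On $\chi$, the functions $f_t$ and $g_t$ are $\nu$-strongly convex. Their gradients have norm at most $G$, and are Lipschitz with constants $L_f$ and $L_g$. Let
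$$\kappa_f=L_f/\nu,\qquad \kappa_g=L_g/\nu,\qquad \rho=G/\nu .$$
Since $\nu\|x-y\|\le\|\nabla f_t(x)-\nabla f_t(y)\|$, the diameter of $\chi$ is at most $2\rho$. The feasible set $\chi_t=\{x\in\chi:g_t(x)\le0\}$ is nonempty, and $x_t^\star=\arg\min_{\chi_t}f_t$. The Hausdorff distance between $\chi_t$ and $\chi_{t+1}$ is at most $\epsilon\in[0,\infty]$.

Information structure: The algorithm knows $\nu,G,L_f,L_g,r,\epsilon$, and is given a first action $a_1\in\chi_1$. After playing $a_t\in\chi$, it receives $f_t(a_t)$, $g_t(a_t)$ and the window $W_t=\chi_t\cap\cB(a_t,r)$. It then picks one point of $\chi$ and receives $\nabla f_t$ and $\nabla g_t$ there.

The tracking error, and the regret and penalty of \cite{vaze}, are
$$E=\sum_{t=1}^T\|a_t-x_t^\star\|,\qquad R_d=\sum_{t=1}^T|f_t(a_t)-f_t(x_t^\star)|,\qquad P_g=\sum_{t=1}^T|g_t(a_t)-g_t(x_t^\star)| .$$
We include the initial error in the path-length, $V=\|x_1^\star-a_1\|+\sum_{t=2}^T\|x_t^\star-x_{t-1}^\star\|$.

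Let $C_E$ be the infimum of all $C$ for which some, possibly randomized, algorithm guarantees $\mathbb E[E]\le CV$ for every $n$, $\chi$, $T$ and every sequence of functions fixed in advance. Define $C_{RP}$ in the same way with $(R_d+P_g)/(2G)$ in place of $E$. Since $R_d,P_g\le GE$, we have $C_{RP}\le C_E$.

\section{Algorithms}\label{sec:alg}
We first describe three rules that compute $a_{t+1}$ from the feedback at $a_t$ alone. For $h\in\{f,g\}$, let
$$U_h(x)=h_t(a_t)+\ip{\nabla h_t(a_t)}{x-a_t}+\tfrac L2\|x-a_t\|^2 .$$
\begin{itemize}
\item Rule M. Take $L=\max\{L_f,L_g\}$, and let $a_{t+1}$ minimize $U_f$ over $\{x\in\chi:U_g(x)\le0\}$. If this set is empty, let $a_{t+1}$ minimize $U_g$ over $\chi$. This is the moving balls step of \cite{mba}, allowed to start at an infeasible point.
\item Rule P$(\delta)$, for use when $a_t$ is within $\delta<r$ of $\chi_t$. Let $a_{t+1}=\Proj(a_t-\eta\nabla f_t(a_t),W_t)$ with $\eta=\min\{1/L_f,(r-\delta)/G\}$.
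\item Rule C, for use when $a_t$ is farther than $r/2$ from $\chi_t$. Let $a_{t+1}=\Proj(a_t-\eta\nabla g_t(a_t),\chi)$ with $\eta=\nu r^2/(8G^2)$.
\end{itemize}

For slow sets we use Algorithm \ref{alg:phase}, which works in phases. A phase freezes a quadratic model $F$ of one loss, and takes accelerated proximal steps on $F$ over the moving set. The steps are those of \cite{ms}, written in the contracting form of \cite{doikov}. As in \cite{carmon}, bisection is used to find a step of length about $r$. Each such step makes enough progress to pay for the motion of the set, and the phase stops before this surplus runs out. Two points are passed to the next phase: an estimate $b$ of the optimal action, and a recently feasible point $x_0$ that keeps the set in sight.

For this algorithm, rescale lengths so that $\rho=1/3$, and suppose that $0<r\le2^{-10}$. Let
\begin{equation}\label{eq:param}
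\Lambda=\lceil4\log_2(1/r)\rceil,\qquad N=\Big\lfloor\min\Big\{\frac1{4\sqrt r},\frac{r}{768\Lambda\epsilon}\Big\}\Big\rfloor,\qquad \omega=Nr,
\end{equation}
and suppose that $N\ge1$. Note that $N\omega\le1/16$. The first phase has $b=x_0=a_1$.

\begin{algorithm}
\caption{One phase, starting in slot $t_0$}\label{alg:phase}
\begin{algorithmic}[1]
\State Input $b,x_0$. Set $v_0=b$, $A_0=0$, $k=0$.
\State Let $F(x)=\frac12\|x-z\|^2$, where $z=b-\nabla f_{t_0}(b)/L_f$. \Comment{the first probe plays $b$ and obtains this gradient}
\Repeat
\State $k=k+1$
\State $(\tau_k,\lambda_k,y_k,x_k)=\textsc{Search}(x_{k-1},v_{k-1},A_{k-1},\omega/k)$, and $s_k=\|x_k-y_k\|$
\State $w_k=v_{k-1}+(x_k-y_k)/\tau_k$, and $v_k=\Proj(w_k,\chi)$
\State $A_k=\lambda_k/\tau_k^2$, with $r^3$ added if $k=1$
\State $\beta_k=\max\{\lambda_k/\tau_k,\ \min\{s_k/\tau_k,\omega\}\}$
\Until{$k=N$ or $A_k\ge k\omega/(16\Lambda^2)$}
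\State $b^+=\big(v_k+c\sum_{i=1}^k\beta_ix_i\big)/\big(1+c\sum_{i=1}^k\beta_i\big)$, where $c=1-1/(2\kappa_f)$
\State Start the next phase with input $b^+,x_k$.
\end{algorithmic}
\end{algorithm}

Subroutine $\textsc{Search}(x,v,A,\bar\lambda)$ considers the curve
\begin{equation}\label{eq:curve}
\{(\tau,\lambda)\in[0,1]\times[0,\bar\lambda]:\ \tau^2A=(1-\tau)\lambda\}.
\end{equation}
It starts at $(0,0)$ and ends at a point with $\lambda=\bar\lambda$. For $A=0$ it consists of two segments meeting at $(1,0)$. Both coordinates are nondecreasing along it, so we parametrize it by $\xi=\tau+\lambda\in[0,\bar\xi]$, where $\bar\xi\le2$. To \emph{probe} $\xi$ in slot $t$ is to play $y=(1-\tau)x+\tau v$, and to consider
\begin{equation}\label{eq:prox}
x'=\arg\min_{p\in\chi_t}\ \lambda F(p)+\tfrac12\|p-y\|^2,\qquad s_t(\xi)=\|x'-y\| .
\end{equation}
By convexity, $s_t(\xi)<r$ if and only if $W_t$ is nonempty and the minimizer over $W_t$ is at distance less than $r$ from $y$. In that case the two minimizers coincide. Hence Algorithm \ref{alg:search} uses only available information.

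\begin{algorithm}
\caption{\textsc{Search}$(x,v,A,\bar\lambda)$, with one slot per probe}\label{alg:search}
\begin{algorithmic}[1]
\State Probe $\bar\xi$. If $s_t(\bar\xi)<r$, return $(\tau,\lambda,y,x')$. Otherwise set $\xi_-=0$, $\xi_+=\bar\xi$.
\Loop
\State Probe $\xi=(\xi_-+\xi_+)/2$.
\State If $s_t(\xi)<r/4$, set $\xi_-=\xi$. If $s_t(\xi)\ge r$, set $\xi_+=\xi$. If neither, return $(\tau,\lambda,y,x')$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
The following are achieved by deterministic algorithms that know neither $T$ nor $V$.
\begin{enumerate}
\item[i)] For all $r\ge0$ and all $\epsilon$, even if $a_1$ is infeasible, $E=O\big(\kappa_f+\min\{\kappa_g,\rho^2/r^2\}\big)V$.
\item[ii)] For $\epsilon<r$, $E\le2\max\{\kappa_f,\rho/(r-\epsilon)\}V$.
\item[iii)] For $0<r\le\rho/2$ and $\epsilon\le r/2$,
$$E=O\Big(\kappa_f\Big(\sqrt{\frac\rho r}+\frac{\epsilon\rho}{r^2}\Big)\log^4\frac\rho r\Big)V .$$
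\end{enumerate}
\end{theorem}

The main result of the paper is the following converse, proved in Section \ref{sec:lb}. Together, the two theorems give all the claims of the Introduction.

\begin{theorem}\label{thm:low}
\begin{enumerate}
\item[i)] If $\epsilon>r\ge0$, then $C_E\ge C_{RP}=\Omega\big(\kappa_f+\min\{\kappa_g,\rho^2/r^2\}\big)$.
\item[ii)] If $r>0$, $0\le\epsilon\le r$ and $\kappa_g\ge\rho/r$, then for every $\kappa_f\ge1$,
$$C_E=\Omega\Big(\sqrt{\frac\rho r}+\frac{\epsilon\rho}{r^2}\Big),\qquad C_{RP}=\Omega\Big(\sqrt{\frac\rho r}\Big).$$
\end{enumerate}
\end{theorem}

\begin{rem}
In the model of \cite{vaze}, a window of radius $r\le\rho/\sqrt{\kappa_g}$ is therefore worth at most a constant factor compared with no window.
\end{rem}

\begin{rem}
Only Rule M uses the smoothness of $g_t$. The other guarantees apply, with subgradients, when $g_t$ is the maximum of any number of strongly convex constraints. Parts ii) and iii) of Theorem \ref{thm:up} use no value or gradient of $g_t$.
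\end{rem}

Theorem \ref{thm:up} rests on the next two lemmas.

\begin{lemma}\label{lem:rules}
Each of the three rules gives $\|a_{t+1}-x_t^\star\|^2\le(1-1/K)\|a_t-x_t^\star\|^2$. Here $K=\max\{\kappa_f,\kappa_g\}$ for Rule M, $K=\max\{\kappa_f,\rho/(r-\delta)\}$ for Rule P$(\delta)$, and $K=16\rho^2/r^2$ for Rule C.
\end{lemma}

\begin{lemma}\label{lem:phase}
Consider a phase with $k$ steps. Let $u=x_{t_0}^\star$, $d=\|b-u\|$, $d_+=\|b^+-u\|$, $e_i=\|x_i-u\|$ and $B=\sum_{i\le k}\beta_i$. Each step takes at most $\Lambda$ slots, $d_+\le d$, and for $1\le i\le k$,
\begin{gather}
\|w_i-u\|\le2d,\qquad \beta_i\ge\min\Big\{\frac r{4\tau_i},\omega\Big\},\qquad B\ge\frac{k\omega}{32\Lambda^2},\label{eq:ph1}\\
Bd^2+\sum_{i=1}^k\beta_ie_i^2\le8\kappa_fd\,(d-d_+).\label{eq:ph2}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:up}]
If the contraction of Lemma \ref{lem:rules} holds in every slot, the triangle inequality gives $E\le\sqrt{1-1/K}\,E+V$, as in \cite{mokhtari,vaze}. Hence $E\le2KV$.

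For i), use Rule M if $\kappa_g\le\rho^2/r^2$. Otherwise use Rule P$(r/2)$ or Rule C; the window shows which one applies. For ii), use Rule P$(\epsilon)$. It always applies, since $a_1\in\chi_1$ and $a_{t+1}\in\chi_t$.

For iii), take $\rho=1/3$. If $r>2^{-10}$ or $\epsilon>r/(768\Lambda)$, the claim follows from ii). Otherwise $N\ge1$, and we run Algorithm \ref{alg:phase}. By repeating $(f_T,g_T)$, we may assume that the last phase is complete.

Fix a phase, and let $h_i=\max\{e_i-2d,0\}$. Since $x_i=(1-\tau_i)x_{i-1}+\tau_iw_i$, \eqref{eq:ph1} gives $h_i\le(1-\tau_i)h_{i-1}$. If $\tau_i\ge1/(4N)$, this implies $h_i\le4N(h_{i-1}-h_i)$. Otherwise $\beta_i\ge\omega$, and so $8dh_i\le e_i^2\le\beta_ie_i^2/\omega$. Using \eqref{eq:ph1} and \eqref{eq:ph2}, we get
$$\sum_{i=1}^kh_i\le4N(h_0-h_k)+\frac{\kappa_f}\omega(d-d_+),\qquad kd\le\frac{256\kappa_f\Lambda^2}\omega(d-d_+).$$
These also hold if $d=0$, since \eqref{eq:ph2} then forces $e_1=\dots=e_k=0$.

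Let $V'$ be the distance travelled by $x_t^\star$ from slot $t_0$ to the start of the next phase. Every action of step $i$ lies on the segment $[x_{i-1},v_{i-1}]$, so it is within $2d+h_{i-1}+V'$ of the current optimal action. The tracking error of the phase is thus at most
\begin{equation}\label{eq:cost}
\frac{513\kappa_f\Lambda^3}\omega(d-d_+)+5N\Lambda(h_0-h_k)+N\Lambda V' .
\end{equation}
The value of $d$ in the next phase is within $V'$ of $d_+$. Hence the next value of $h_0$ is at most $h_k+2(d-d_+)+3V'$. In the first phase, $h_0=0$. Summing over phases gives $\sum(d-d_+)\le V$ and $\sum(h_0-h_k)\le5V$. As $N\le1/\omega$, \eqref{eq:cost} yields $E=O(\kappa_f\Lambda^3/\omega)V$. Finally, $1/\omega=O(r^{-1/2}+\Lambda\epsilon/r^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rules}]
Write $y=a_{t+1}$ and $d=\|a_t-x_t^\star\|$. If $L\ge L_h$, then on $\chi$,
\begin{equation}\label{eq:model}
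h_t(x)\le U_h(x)\le h_t(x)+\tfrac{L-\nu}2\|x-a_t\|^2 .
\end{equation}

Rule M. If the set $\{x\in\chi:U_g(x)\le0\}$ is nonempty, let $m=\max\{U_f-U_f(y),U_g\}$. In this case $y$ is feasible, so $U_f(y)\ge f_t(x_t^\star)$. If it is empty, let $m=U_g$. In both cases $m$ is $L$-strongly convex, $y$ minimizes it over $\chi$, and $m(y)\ge0$. With \eqref{eq:model}, we get $\frac L2\|y-x_t^\star\|^2\le m(x_t^\star)\le\frac{L-\nu}2d^2$.

Rule P$(\delta)$. The projection of $a_t-\eta\nabla f_t(a_t)$ on $\chi_t$ is within $\delta+\eta G\le r$ of $a_t$, so it equals $y$. Thus $y$ minimizes $U_f$ over $\chi_t$ for $L=1/\eta$, and $\frac L2\|y-x_t^\star\|^2\le U_f(x_t^\star)-U_f(y)\le\frac{L-\nu}2d^2$.

Rule C. Since $g_t(a_t)>0\ge g_t(x_t^\star)$, we have $\ip{\nabla g_t(a_t)}{a_t-x_t^\star}\ge\nu d^2/2$. Using $d>r/2$, we get $\|y-x_t^\star\|^2\le(1-\eta\nu)d^2+\eta^2G^2\le(1-\eta\nu/2)d^2$.
\end{proof}

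It remains to prove Lemma \ref{lem:phase}. With $\rho=1/3$, we have $\|x-z\|\le2\rho+G/L_f\le1$ on $\chi$. So $F$ is $1$-Lipschitz on $\chi$, with values in $[0,1/2]$. We need the following inequality, whose proof is in Section \ref{sec:app}. It says that a long step benefits from the curvature of the constraint even when $\lambda$ is small. Curvature of the feasible set is used in a related way for conditional gradient methods in \cite{garber}.

\begin{lemma}\label{lem:prox}
Let $x'$ be given by \eqref{eq:prox}, with $y\in\chi$ and $\lambda\ge0$, and let $\mu=\max\{\lambda,\|x'-y\|\}$. For every $p\in\chi$ within distance $\delta$ of $\chi_t$,
$$\lambda\big(F(p)-F(x')\big)\ge\ip{y-x'}{p-x'}+\tfrac\mu2\|p-x'\|^2-3\mu\delta .$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:phase}]
Let $\delta_i=i\Lambda\epsilon$. The feasible sets of slots $t_0-1,\dots,t_0+i\Lambda-1$ are within $\delta_i$ of one another, where $\chi_0$ means $\chi_1$. Also $x_0\in\chi_{t_0-1}$. By \eqref{eq:param}, for $i\le N$,
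\begin{equation}\label{eq:drift}
\omega/i\ge r,\qquad(\omega/i)\,\delta_i\le r^2/768 .
\end{equation}

a) \emph{Duration of a step.} Suppose that the earlier steps took at most $\Lambda$ slots each, and consider the first $\Lambda$ probes of step $i$. In \eqref{eq:prox}, $x'=\Proj(q,\chi_t)$ for $q=(y+\lambda z)/(1+\lambda)$, and $\|q-y\|\le\lambda$. Both $y$ and $q$ are $1$-Lipschitz in $\xi$, so $s_t$ is $2$-Lipschitz.

Let $x''=\Proj(q,\chi_{t'})$ for another slot $t'$ of this step. The optimality conditions give $\ip{q-x'}{x''-x'}\le\delta_i\|q-x'\|$ and $\ip{q-x''}{x'-x''}\le\delta_i\|q-x''\|$. Adding them,
$$\|x'-x''\|^2\le\delta_i(2\|q-x'\|+\delta_i).$$
If $s_t(\xi)<r/4$, then by \eqref{eq:drift} the right side is at most $3(\omega/i)\delta_i\le r^2/256$, and so $s_{t'}(\xi)<r/2$. Moreover, $s_{t'}(0)\le\delta_i<r/2$.

Take $t'$ to be the slot in which $\xi_+$ was probed. Then $r\le s_{t'}(\xi_+)\le r/2+2(\xi_+-\xi_-)$, so the interval never becomes shorter than $r/4$. Therefore \textsc{Search} returns within $2+\log_2(8/r)\le\Lambda$ probes. It returns $\tau_i>0$, since $\xi>0$.

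Call step $i$ \emph{long} if $s_i\ge r/4$, and \emph{short} otherwise. A short step ends at its first probe, so it has $\lambda_i=\omega/i$. Hence $\mu_i=\max\{\lambda_i,s_i\}$ always lies in $[r/4,\omega/i]$. This proves the bound on $\beta_i$ in \eqref{eq:ph1}.

b) \emph{The weights.} By \eqref{eq:curve}, $\lambda_i/\tau_i^2=A_{i-1}+\lambda_i/\tau_i$. Thus $A_j=r^3+\sum_{i\le j}\lambda_i/\tau_i$ for $j\ge1$, and
\begin{equation}\label{eq:growth}
\frac{\sqrt{\lambda_i}}{\tau_i}\le\sqrt{A_{i-1}}+\sqrt{\lambda_i}\le\sqrt{\frac\omega i}\Big(1+\frac i{4\Lambda}\Big).
\end{equation}
The second inequality holds because the phase did not stop before step $i$. The first gives $\sqrt{A_k}\le r^{3/2}+2\sqrt{N\omega}$. Hence $A_k\le1/2$ and $B\le A_k+N\omega\le1$.

For $i\ge2$ we have $A_{i-1}=(1-\tau_i)A_i$, so $\sum_{i\le k}\tau_i\le1+\ln(A_k/A_1)\le\Lambda$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
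\sum_{i\le j}\tau_i^{-2}\ge j^3/\Lambda^2\qquad\text{for all } j\le k .
\end{equation}
If $k=N$, at least $N/2$ steps have $\tau_i\le2\Lambda/N$, and each of them has $\beta_i\ge\omega/(8\Lambda)$. Otherwise $B\ge A_k-r^3\ge k\omega/(16\Lambda^2)-r^3$, where $r^3\le\omega/(32\Lambda^2)$. In both cases, the bound on $B$ in \eqref{eq:ph1} follows.

c) \emph{The potential.} Let $\Delta_i=F(x_i)-F(u)$. In step $i$, apply Lemma \ref{lem:prox} to $p=x_{i-1}$ with weight $1-\tau_i$, and to $p=u$ with weight $\tau_i$. Note that
$$y_i-x_i=\tau_i(v_{i-1}-w_i),\qquad(1-\tau_i)x_{i-1}+\tau_iu-x_i=\tau_i(u-w_i).$$
Multiplying by $2/\tau_i^2$, and using \eqref{eq:drift} and $\beta_i\le\mu_i/\tau_i$, we get
\begin{equation}\label{eq:step}
\frac{2\lambda_i}{\tau_i^2}\Delta_i+\|w_i-u\|^2+\beta_ie_i^2+\frac{s_i^2-r^2/128}{\tau_i^2}\le2A_{i-1}\Delta_{i-1}+\|v_{i-1}-u\|^2 .
\end{equation}

Fix $j\le k$. Since $x_j$ is within $\delta_j$ of $\chi_{t_0}$, we have $f_{t_0}(x_j)\ge f_{t_0}(u)-G\delta_j$. Up to an additive constant, $L_fF$ is the model $U_f$ of slot $t_0$ with $L=L_f$. So \eqref{eq:model} gives $2\Delta_j\ge-(1-1/\kappa_f)d^2-\delta_j$.

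Let $A=A_j-r^3\le B$. Sum \eqref{eq:step} over $i\le j$, using $\|v_i-u\|\le\|w_i-u\|$. This yields
\begin{equation}\label{eq:sum}
\|w_j-u\|^2+\sum_{i\le j}\beta_ie_i^2\le\big(1+(1-1/\kappa_f)B\big)d^2-Z,
\end{equation}
where
$$Z=\sum_{i\le j}\frac{s_i^2-r^2/128}{\tau_i^2}-A\delta_j-2r^3(\Delta_1-\Delta_j).$$
We show that \eqref{eq:sum} holds with $Z$ omitted.

Case c-i) Step $1$ is short. Then it takes only slot $t_0$, it has $\tau_1=1$ and $\lambda_1=\omega$, and it ends the phase. Both $u$ and $x_1$ lie in $\chi_{t_0}$, and $x_0$ has weight zero. So the derivation holds with $\delta_1=0$, and none of the negative terms of $Z$ arises.

Case c-ii) Step $1$ is long. Let $S$ and $S'$ be the sums of $\tau_i^{-2}$ over the long and the short steps $i\le j$, respectively, so that $S\ge1$. Let $\phi=(1+j/(4\Lambda))^2$. By \eqref{eq:growth}, each short step has $\tau_i^{-2}\le\phi$, and $A\le\phi\omega/j$. We claim that $S'\le4S$ and $\phi\le4S$.

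If $j\le4\Lambda$, then $\phi\le4$. A short step $i\le j$ has $A_i\ge\omega/i\ge i\omega/(16\Lambda^2)$ and ends the phase, so there is at most one, and the claim follows. If $j>4\Lambda$, then by \eqref{eq:jensen} both $S'$ and $\phi$ are at most $j\phi\le j^3/(4\Lambda^2)\le(S+S')/4$, which also gives the claim.

Using \eqref{eq:drift} and $\Delta_1-\Delta_j\le1/2$,
$$Z\ge\frac{r^2}{128}(7S-S')-\frac{r^2}{768}\phi-r^3\ge\frac{r^2}{64}S-r^3\ge0 .$$

d) \emph{Conclusion.} As $B\le1$, \eqref{eq:sum} gives $\|w_j-u\|\le2d$. For $j=k$, \eqref{eq:sum} and convexity give
$$(1+cB)d_+^2\le\|w_k-u\|^2+c\sum_{i\le k}\beta_ie_i^2\le(1+cB)d^2-\frac1{2\kappa_f}\Big(Bd^2+\sum_{i\le k}\beta_ie_i^2\Big).$$
Thus $d_+\le d$. Since $1+cB\le2$ and $d^2-d_+^2\le2d(d-d_+)$, we obtain \eqref{eq:ph2}.
\end{proof}

\section{Lower Bounds}\label{sec:lb}
By rescaling, take $\nu=1$ and $G=\rho=5$. We use three random instances, in which the feasible set is fast, slow and fixed, respectively. They share one building block, a variant of Nemirovski's maximum of linear functions \cite{nemirovski}. Spacing its offsets to defeat a ball of radius $r$ is taken from \cite{carmon}, and smoothing it locally is taken from \cite{guzman}. We add a piece that fixes the minimizer, so that the offsets can move without creating path-length.

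An instance consists of any number of \emph{blocks} of $M/4$ slots each, where $M\ge16$ is a multiple of $4$. Given $\sigma>0$ and $J\in\{2,M\}$, let
$$h=16J\sigma,\qquad d=h\sqrt M,\qquad\ell=16Mh,\qquad L=4\ell/\sigma=1024MJ .$$
Then $\ell h=16d^2$ and $\ell\ge64d$. We will always have $\ell\le1$.

Each block has a uniform sign $\zeta$, and vectors $e,u_1,\dots,u_M$. Every vector of every block is a standard basis vector, drawn uniformly from its own group of $m$ coordinates. All draws are independent. Let $\bar u=h\sum_iu_i$, so that $\|\bar u\|=d$. A \emph{target} of type $(p,q)\in\{0,1\}\times\{1,2\}$ is the point $p\zeta de+q\bar u$. Its norm is not random.

In the $t$-th slot of a block, the offsets $b_1,\dots,b_M\in[0,h/4]$ are as follows.
\begin{itemize}
\item Moving offsets ($J=2$): $b_i=8\sigma$ for $i<2t$, $b_{2t}=4\sigma$, and $b_i=0$ for $i>2t$.
\item Fixed offsets ($J=M$): $b_i=4\sigma(M+1-i)$.
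\end{itemize}
Given a target $z$, define
$$H_j(x)=d\,|\ip ex|+\ell\max_{i\le j}\big(b_i-\ip{u_i}x\big),\qquad H(x)=\max\{H_M(x),-\ip zx\}.$$

\begin{lemma}\label{lem:H}
a) Within distance $h/8$ of any of the four targets, $H(x)=-\ip zx$.

b) If $j\in\{2t-1,2t\}$ and $|\ip{u_i}x|\le2\sigma$ for all $i\ge j$, then $H(x)=H_j(x)$.
\end{lemma}
\begin{proof}
a) At a target $x$, we have $H_M(x)\le d^2-\frac34\ell h=-11d^2$ and $-\ip zx\ge-5d^2$. The difference of the two functions is $2\ell$-Lipschitz, and $2\ell\cdot h/8=4d^2$.

b) Both kinds of offsets satisfy $b_j\ge4\sigma$, and $b_i\le b_j-4\sigma$ for $i>j$. Let $c=\max_{i\le j}(b_i-\ip{u_i}x)$, so that $c\ge b_j-2\sigma>0$. Every term with $i>j$ is at most $b_j-2\sigma$, and hence $H_M(x)=H_j(x)$. Moreover, $-\ip{u_i}x\le c$ for all $i$. Therefore $-\ip zx\le d|\ip ex|+2Mhc\le H_j(x)$.
\end{proof}

For a convex $2\ell$-Lipschitz function $\Phi$, let $\hat\Phi(x)=\min_y\Phi(y)+\frac L2\|x-y\|^2$ be its Moreau envelope. It is convex and $2\ell$-Lipschitz, has an $L$-Lipschitz gradient, satisfies $\hat\Phi\le\Phi$, and is monotone in $\Phi$. The minimizing $y$ is within $2\ell/L=\sigma/2$ of $x$, so $\hat\Phi(x)$ depends only on $\Phi$ on $\cB(x,\sigma/2)$. The envelope of $-\ip zx$ is $-\ip zx-\|z\|^2/(2L)$. Let
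$$\psi(x)=\tfrac12\|x\|^2+\hat H(x)+\tfrac12(1+1/L)\|z\|^2 .$$
This function is $1$-strongly convex and $(1+L)$-smooth, with gradient norm at most $3$ on the unit ball. By Lemma \ref{lem:H} a),
\begin{equation}\label{eq:psi}
\psi(x)\ge\tfrac12\|x-z\|^2,\quad\text{with equality at all four targets.}
\end{equation}

In the $t$-th slot of a block, call the action query $2t-1$, and the gradient point query $2t$. When query $j$ is made, the \emph{hidden} data are $\zeta,u_j,\dots,u_M$ and all data of later blocks. Fix $\eta\in(0,\sigma/2]$. A query is \emph{blind} if its inner product with every hidden vector is at most $\eta$ in absolute value. By Lemma \ref{lem:H} b),
\begin{equation}\label{eq:local}
\hat H=\hat H_j\quad\text{within distance $\sigma$ of a blind query $j$.}
\end{equation}
Each of our instances has $\chi\subseteq\cB(0,1)$ and the following property.
\begin{itemize}
\item[(P)] If query $j$ is blind, its answer is a fixed function of the query, of $u_j$, and of the data that are not hidden. Slots between blocks, if any, depend only on completed blocks.
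\end{itemize}

\begin{lemma}\label{lem:blind}
Let (P) hold and let $m$ be large enough. For every algorithm and every slot of a block, the following hold.

a) The action $a_t$ is blind with probability at least $3/4$.

b) Let $\varphi\in\{f_t,g_t\}$ depend on the random data only through $e$. Suppose that $\varphi(x_t^\star)\le\alpha$ for one value of $\zeta$, and $\varphi(x_t^\star)\ge\alpha+\gamma$ for the other, where $\alpha$ and $\gamma>0$ are not random. Then $\mathbb E|\varphi(a_t)-\varphi(x_t^\star)|\ge\gamma/8$.
\end{lemma}
\begin{proof}
Run a second copy of the algorithm with the same coins, and answer all its queries by the functions in (P). In this run, each query is independent of the data hidden when it is made. A query has at most $\eta^{-2}$ coordinates that exceed $\eta$ in absolute value. So a given hidden vector violates blindness with probability at most $1/(m\eta^2)$.

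For large $m$, a union bound shows that all queries of the second run are blind with probability at least $3/4$. On this event the two runs coincide, by induction. This proves a). In the second run, $\varphi(a_t)$ is independent of $\zeta$, so the error in b) is at least $\gamma/2$ with probability at least $1/2$. In the true run, this has probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
First, $C_{RP}=\Omega(1)$ for all parameters. To see this, take $\chi=[-1,1]$, $g_t(x)=\frac12x^2+x-2$ and $f_t(x)=\frac12(x-z_t)^2$ with independent uniform signs $z_t$. Then $\mathbb E[P_g]\ge T$ and $V\le2T$. This covers every case below in which the stated $M$ is smaller than $16$, so assume $M\ge16$.

Case a) \emph{A fast set: for $\epsilon>r$, $C_{RP}=\Omega(\min\{\kappa_g,r^{-2}\})$.}

Use moving offsets and $\chi=\cB(0,1)$. Let $M$ be the largest multiple of $4$ with $1+2048M\le\kappa_g$ and $16r\sqrt M<1$. Choose $\sigma$ so that $d=\min\{\epsilon,1/(16\sqrt M)\}$. Then $d>r$ and $\ell\le1$. Within a block, let
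$$f_t(x)=\tfrac12\|x\|^2+\ip ex,\qquad g_t=\psi,$$
where the target $z$ has type $(0,1)$ in the first slot, $(0,2)$ in the second, and $(1,2)$ afterwards. By \eqref{eq:psi}, $\chi_t=\{z\}$.

Outside the blocks, use $f_t(x)=\frac12\|x\|^2$ and $g_t(x)=\frac12\|x-z\|^2$. There is one such slot at the start, with $z=a_1=0$. There are three after each block, with $z=2\bar u,\bar u,0$. The feasible set then moves by at most $d\le\epsilon$ per slot, and the path-length is $6d$ per block.

A blind action is at distance at least $(h-\eta)\sqrt M$ from $z$ in the first slot of a block, and at least $(2h-\eta)\sqrt{M/2}$ in later ones. Since $h\sqrt M=d>r$, we can choose $\eta$ so that both exceed $r$. The window is then empty, and \eqref{eq:local} gives (P).

From the third slot on, $f_t(x_t^\star)=\frac52d^2+\zeta d$. By Lemma \ref{lem:blind} b), the expected regret of a block is at least $(M/4-2)d/4$. Hence $C_{RP}=\Omega(M)$.

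Case b) \emph{For every $\epsilon$, $C_{RP}=\Omega(\kappa_f)$.}

Exchange $f_t$ and $g_t$ in Case a), and subtract $2$ from the new constraint. Let $M$ be the largest multiple of $4$ with $1+2048M\le\kappa_f$, and let $d=1/(16\sqrt M)$. Now $\chi_t=\chi$, so the window carries no information, and still $x_t^\star=z$. The same argument applies to $P_g$. Cases a) and b) prove part i).

In the remaining two cases, $\sigma=r$ and $\ell\le1$. This forces $r\le1$, so $1+L\le5/r\le\kappa_g$ as required. The losses have condition number $1$.

Case c) \emph{A slow set: for $\epsilon\le r$, $C_E=\Omega(\epsilon/r^2)$.}

Use moving offsets, so that $h=32r$, and the target $z=2\bar u$. Let $M$ be the largest multiple of $4$ with $51d^2=51Mh^2\le\epsilon$. Then $\ell=16d^2/h\le1$. Add one known coordinate, with unit vector $e_0$, and write $x=x_0e_0+\bar x$. Let
\begin{gather*}
\chi=\{x:\ |x_0|\le\tfrac12,\ \|\bar x\|\le d,\ \|\bar x\|_\infty\le h\},\\
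f_t(x)=\tfrac12\|x+e_0\|^2,\qquad g_t(x)=\psi(\bar x)+\tfrac12(x_0-1)^2-\tfrac12(1+d^2).
\end{gather*}
All gradients have norm at most $5$ on $\chi$, and (P) follows from \eqref{eq:local}.

On $\chi$ we have $H(\bar x)\le d^2+\frac54\ell h=21d^2$, and so $0\le\psi(\bar x)\le25d^2$. Therefore, in every slot of every block,
$$\chi\cap\{x_0\ge50d^2\}\ \subseteq\ \chi_t\ \subseteq\ \chi\cap\{x_0\ge-d^2/2\}.$$
Any two feasible sets are thus within $51d^2\le\epsilon$ of each other, and $a_1=50d^2e_0$ is feasible.

By \eqref{eq:psi}, $\chi_t$ contains $\bar u$ and lies in $\cB(2\bar u+e_0,\sqrt{1+d^2})$. The projection of $-e_0$ on this ball is $\bar u$. Hence $x_t^\star=\bar u$ throughout the block, and the path-length is at most $2d$ per block. A blind action is at distance at least $(h-\eta)\sqrt{M/2}\ge d/2$ from $\bar u$. By Lemma \ref{lem:blind} a), the expected tracking error of a block is at least $3Md/32$. So $C_E=\Omega(M)=\Omega(\epsilon/r^2)$.

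Case d) \emph{A fixed set: for every $\epsilon$, $C_{RP}=\Omega(r^{-1/2})$.}

Use fixed offsets, the target $z=\zeta de+\bar u$, and $\chi=\cB(0,1)$. Let $M$ be the largest multiple of $4$ with $\ell=256M^2r\le1$. All blocks are built into a single constraint:
$$\Phi(x)=\max\Big\{5d^2,\ \max_{\text{blocks}}\big(H(x)+7d\ip ex\big)\Big\},\qquad g_t(x)=\tfrac12\|x\|^2+\hat\Phi(x)-6d^2 .$$
The function $\Phi$ is $2\ell$-Lipschitz. The loss is $f_t(x)=\frac12\|x\|^2-\ip ex$, with the vector $e$ of the current block.

Suppose that the inner products of $x$ with all vectors of some block are at most $2\sigma$ in absolute value. By Lemma \ref{lem:H} b) with $j=1$, and since $\ell\sigma=d^2/M$, the term of that block is at most
$$16d\sigma+\ell(h/4+2\sigma)\le4d^2+3\ell\sigma\le5d^2 .$$
It can then be dropped from $\Phi(x)$. In particular, later blocks do not affect $\hat\Phi$ within distance $\sigma$ of a blind query. By Lemma \ref{lem:H} b), $H$ can be replaced there by $H_j$ in the current block. This gives (P).

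The same estimate shows that $\Phi(0)=5d^2$, so $a_1=0$ is feasible. Since $\hat\Phi\ge5d^2$, we have $\chi_t\subseteq\cB(0,\sqrt2d)$, and the path-length is at most $3d$ per block.

If $\zeta=1$, then $H(z)=-2d^2$ and $\Phi(z)=5d^2$. So $z$ is feasible, and $f_t(x_t^\star)\le d^2-d\le-0.9d$.

If $\zeta=-1$, then $\Phi(x)\ge\ip{8de-\bar u}x$. For any $x$ with $\ip ex=\theta d$, this gives
$$g_t(x)\ge\Big(\frac{\theta^2}2+8\theta-\frac12-\frac{65}{2L}-6\Big)d^2,$$
which is positive for $\theta\ge0.8$. So $f_t(x_t^\star)\ge-0.8d$.

By Lemma \ref{lem:blind} b), the expected regret of a block is at least $Md/320$. Hence $C_{RP}=\Omega(M)=\Omega(r^{-1/2})$. Cases c) and d) prove part ii).
\end{proof}

\begin{rem}
The number of blocks is arbitrary. So Theorem \ref{thm:low} remains true if the guarantee may include an additive term that is independent of $n$ and $T$. The instances are high dimensional, and the theorem concerns dimension-free guarantees such as \eqref{eq:old}.
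\end{rem}

\section{Conclusions}
We found the optimal factor in front of the path-length for smooth and strongly convex constrained OCO with a window of radius $r$, which answers the scaling question of \cite{vaze}. We also showed that, for ill-conditioned constraints, the factor changes abruptly when the speed of the feasible set crosses $r$. Below this threshold, the logarithmic factors and the dependence on $\kappa_f$ remain to be determined, as does the optimal regret and penalty for $r\sqrt{r/\rho}\ll\epsilon\le r$. The behaviour as $\epsilon$ increases to $r$, and the optimal factor in fixed dimension, are also open.

\section{Proof of Lemma \ref{lem:prox}}\label{sec:app}
Let $s=\|x'-y\|$. As functions of $p\in\chi$, each of $\lambda F(p)$, $\ip{y-x'}{p-x'}$ and $\frac\mu2\|p-x'\|^2$ is $\mu$-Lipschitz. So it is enough to treat $p\in\chi_t$ and $\delta=0$.

If $\mu=\lambda$, the claim follows from the optimality condition $\ip{\lambda\nabla F(x')+x'-y}{p-x'}\ge0$ by expanding the quadratic $F$ around $x'$.

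Now let $\mu=s>0$. For small $\theta>0$, let
$$p_\theta=x'+\theta(p-x'),\qquad\gamma=\tfrac12\theta(1-\theta)\|p-x'\|^2 .$$
Let $p_\theta'\in\chi$ be the point at distance $\gamma$ from $p_\theta$ on the segment from $p_\theta$ to $y$. Since $G/\nu=1/3$, strong convexity and the Lipschitz property give
$$g_t(p'_\theta)\le-\nu\gamma+G\gamma\le0,\qquad F(p'_\theta)\le F(p_\theta)+\gamma=(1-\theta)F(x')+\theta F(p).$$
Thus $p'_\theta\in\chi_t$, and the optimality of $x'$ implies
$$\tfrac12s^2\le\theta\lambda\big(F(p)-F(x')\big)+\tfrac12\big(\|p_\theta-y\|-\gamma\big)^2 .$$
The last term equals $\frac12s^2-\theta\ip{y-x'}{p-x'}-\frac{\theta s}2\|p-x'\|^2+O(\theta^2)$. Dividing by $\theta$ and letting $\theta\to0$ proves the claim. \qed

\end{document}
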